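\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gain}{\mathrm{gain}}

\title{Halving the Calls of Self-Consistency:\\ An Optimal Guarantee for Early Stopping with Noisy Confidences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence-Guided Early Stopping (CGES) samples answers from a language model until a confidence-weighted score passes a threshold. Its main theorem says that, under a drift condition, the score converges to the correct answer even if the confidences are miscalibrated. It does not say that stopping early saves anything. We prove a saving and determine its best possible size. Our rule stops when the log-score lead, multiplied by the number of samples, reaches a constant. As the error tends to zero, it matches the error of the fixed-budget weighted vote with \textbf{at most half the calls}, without knowing the response distribution. This holds for any number of candidates when the vote weights lie within a factor four of each other, and for arbitrary weights when one wrong answer dominates the others. The underlying bounds are non-asymptotic. \textbf{The factor two is optimal} among all sequential procedures, whereas the constant threshold of CGES cannot guarantee more than $5/4$. With no restriction on the weights or the number of candidates, no procedure guarantees a uniform factor above one.
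\end{abstract}

\section{Introduction}

Sampling a large language model (LLM) several times and voting makes its answers more reliable \citep{wang2023}, but each vote costs a call. \citet{cges} reduce this cost with CGES, which weights each response by a confidence score and stops once one candidate holds enough of the normalized score. In their experiments it nearly matches the accuracy of self-consistency with under half the calls.

Their theory has two regimes. In an ideal model with calibrated confidences, the score is a Bayesian posterior and the threshold bounds the risk. Their main theorem allows an arbitrary joint law of response and confidence. It shows that the score of the correct answer tends to one if this answer has positive drift against each competitor. That conclusion concerns unlimited sampling, and it bounds neither the error nor the cost of a stopped run. It leaves open whether early stopping is provably better than a fixed budget when confidences are noisy, and by how much.

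We answer this question with the same scores and a falling threshold. After $m$ samples, we require a log-score lead of $h/m$. An early mistake then needs a large wrong lead, at a cost in log-probability proportional to $h/m$. A late mistake needs the drift to be resisted for a long time, at a cost proportional to $m$. The product of these costs does not depend on $m$, so the inequality of arithmetic and geometric means produces a factor two. The main difficulty comes from having several competitors: the one that delays stopping need not be the one that causes errors.

Our contributions are the following.
\begin{itemize}
\item We strengthen consistency under noisy confidences to finite-sample bounds on the error and the number of calls of a stopped rule (Theorem~\ref{thm:main}). For weights within a factor four, the error exponent per call is at least \textbf{twice the exact exponent of the fixed-budget vote}. The answer set may be unknown and infinite.
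\item We show that no procedure guarantees more than two, that $1/m$ is the only power-law threshold that guarantees two, and that some restriction on the law is necessary (Theorem~\ref{thm:opt}).
\item We show that the guarantee cannot be obtained from any anytime-valid certificate: certifying the same error level takes at least $3/2$ times as many calls (Proposition~\ref{prop:cert}).
\end{itemize}

\section{Related Work}

Adaptive versions of self-consistency stop when the sampled answers agree enough \citep{aggarwal,li}. \citet{huang} analyze Bayesian stopping given prior information on the answer frequencies. For score-weighted votes, \citet{price} characterize consistency and the exact exponential rate of the error at a fixed number of rollouts, and they optimize that number and the voting rule for each query. Their theory commits to the number of rollouts before sampling. The fixed-budget rate is the benchmark that we double.

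A second line of work certifies the modal answer at a prescribed level \citep{jain,mmc,singh}. The closest result is the weighted version of CITE \citep{ota}. For bounded weights and an unknown answer set, it certifies that a prespecified answer has the largest expected weight, and it bounds the expected stopping time up to constants. A certificate supplies an error level that the user knows in advance, which our rule does not. We study the error actually incurred per call. Section~\ref{sec:cert} compares the two.

In sequential analysis, ideal CGES is a multihypothesis probability ratio test \citep{wald,baum}. For two \emph{known} laws related by a swap of labels, a factor two is classical, because the Kullback--Leibler divergence is at least twice the Bhattacharyya distance. See \citet{lalitha} for the exponents with known laws, and \citet{boroumand} for binary tests with mismatched likelihoods. Our efficiency criterion is in the spirit of \citet{berk}, who evaluated sequential tests of a normal mean. Falling boundaries are also classical \citep{anderson}, and one of order $1/t$ arises in a Bayesian problem for Brownian motion \citep{fudenberg}. We use the standard line-crossing method \citep{howard} for upper bounds and Wald's change of measure \citep{wald,kaufmann} for lower bounds. To our knowledge, the distribution-free factor two, its extension to many competitors, and its optimality are new.

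\section{Falling-Threshold Approach}

\subsection{Problem Setting and Notations}

Fix a query with candidates $\mathcal U=\{a_1,a_2,\dots\}$, where $K=|\mathcal U|\ge2$. The response--confidence pairs $(R_t,C_t)$ are i.i.d.\ with an unknown law $P$. We write $R_t=j$ for $R_t=a_j$ and drop $t$ for a generic sample. Define
\[
W_t=\ell(C_t),\qquad \ell(c)=\log\frac{c(K-1)}{1-c},\qquad S_j(m)=\sum_{t\le m}W_t\ind\{R_t=j\}.
\]
The normalized CGES score is $X_j=e^{S_j}/\sum_i e^{S_i}$. Our proofs use only the pairs $(R_t,W_t)$, so any fixed weight function may replace $\ell$. Constant weights give majority voting. We also allow a countably infinite $\mathcal U$, with a fixed nominal value of $K$ inside $\ell$.

Label the correct answer $a_1$; the algorithm does not know this label. For $k\ne1$ put
\[
Y_k=W\bigl(\ind\{R=1\}-\ind\{R=k\}\bigr),\qquad \mu_k=\E Y_k,\qquad \Delta=\inf_{k\ne1}\mu_k .
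\]
We call $P$ a \emph{positive-drift law} if $\E|W|<\infty$ and $\Delta>0$. For finite $K$, these are exactly the hypotheses under which \citet{cges} prove $X_1\to1$ almost surely. When several laws are compared, the correct answer under each is the one with positive drift.

\paragraph{The fixed-budget benchmark.}
Let
\[
g_k(\lambda)=-\log\E e^{-\lambda Y_k},\qquad \Gamma_k=\sup_{\lambda\ge0}g_k(\lambda),\qquad \Gamma=\Gamma(P)=\inf_{k\ne1}\Gamma_k .
\]
Cram\'er's theorem gives $\frac1m\log\PP(S_k(m)\ge S_1(m))\to-\Gamma_k$ \citep[Section~2.2]{dembo}. Suppose $0<\Gamma<\infty$, and count ties as errors. For finite $K$, the vote after $m$ samples then has error $e^{-\Gamma m+o(m)}$, so it needs $(1+o(1))\log(1/\delta)/\Gamma$ calls to reach error $\delta$. For infinite $K$ it needs at least that many.

A \emph{procedure} is a family of stopping times and outputs $(\tau_h,\hat a_h)_{h>0}$, possibly randomized, that does not depend on $P$. Write $\err_h(P)$ for its probability of a wrong output. For $0<\Gamma(P)<\infty$, define
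\[
\gain(P)=\liminf_{h\to\infty}\frac{\log(1/\err_h(P))}{\Gamma(P)\,\E_P\tau_h}.
\]
We set the gain to zero unless $\err_h(P)\to0$ and $\E_P\tau_h<\infty$ for all large $h$. The gain is the factor by which the procedure reduces the number of calls at equal error.

\subsection{Algorithm for Falling-Threshold Stopping}

Let $S_{(1)}\ge S_{(2)}$ be the two largest log-scores. Unseen answers have log-score zero, so only observed answers need to be stored. With the default $\rho=1$, Algorithm~\ref{alg} stops when $m\,(S_{(1)}-S_{(2)})\ge h$.

\begin{algorithm}[h]
\caption{Early stopping with a falling threshold}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Level $h>0$; shape $\rho\in(0,1]$; budget $B\in\mathbb N\cup\{\infty\}$
\STATE Set all $S_j\gets0$
\FOR{$m=1,2,\dots$}
\STATE Draw $(R_m,C_m)$ and add $\ell(C_m)$ to $S_{R_m}$
\IF{$S_{(1)}-S_{(2)}\ge h\,m^{-1/\rho}$ or $m=B$}
\STATE \textbf{return} $\tau=m$ and a candidate $\hat a$ of largest score
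\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis: Error and Calls under Noisy Confidences}

\begin{theorem}[Halving the calls]\label{thm:main}
Let $P$ be a positive-drift law. Run Algorithm~\ref{alg}, and put $n=(h/\Delta)^{\rho/(1+\rho)}$.
\begin{enumerate}
\item[(i)] As $h\to\infty$, $\E\tau\le(1+o(1))n$. If $v=\sqrt{8\E W^2}/\Delta$ is finite, then for every $h$,
\[
\E\tau\le n+1+v\sqrt{n+1}+v^2 .
\]
If $B=\infty$, then almost surely $\hat a=a_1$ for all large $h$.
\item[(ii)] Suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] $W\in[w,Aw]$ almost surely for some $w>0$ and $A\ge1$, and $\rho\le2/\sqrt A$;
\item[(b)] $K<\infty$, and some wrong answer $k_0$ dominates: $g_{k_0}\le g_k$ on $[0,\infty)$ for all $k\ne1$;
\item[(c)] $K<\infty$, and $\rho\le\Delta/\max_k\mu_k$.
\end{enumerate}
Then there is a finite $N\le K-1$, depending only on $P$, such that for all $h$ and $B$,
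\begin{equation}\label{eq:main}
\PP(\hat a\ne a_1)\le N\exp\bigl(-\Gamma\min\{(1+\rho)n,\,B\}\bigr).
\end{equation}
\end{enumerate}
Consequently, in these cases $\gain(P)\ge1+\rho$ when $B=\infty$ and $0<\Gamma<\infty$. In particular, the threshold $h/m$ has gain at least $2$ under (a) with $A\le4$, and under (b).
\end{theorem}

\paragraph{Interpretation.}
For $\rho=1$ and $B\ge2n$, the rule uses about $n$ calls and satisfies the Chernoff bound of a vote with $2n$ calls. No calibration is assumed. The correct answer may be a minority, and the bound includes runs that stop before the correct answer first appears.

Condition (a) can be checked from the range of the confidence signal alone. For $K\ge3$, it holds with $A=4$ if $1\le C/(1-C)\le(K-1)^3$. This includes confidences in $[0.5,0.96]$ for four options and in $[0.5,0.998]$ for ten. Within that range, the dependence between response and confidence is arbitrary.

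Condition (b) puts no bound on the weights. It always holds for $K=2$. It holds in the ideal model, where $R=1$ with probability $C$ given $C$ and the wrong answers are equally likely, because all $Y_k$ then have the same law. It also holds if the weight of a wrong response has a law $F$ of nonnegative mean that does not depend on which wrong answer was given. Indeed, in that case
\[
e^{-g_k(\lambda)}=\E e^{-\lambda W\ind\{R=1\}}+\PP(R=k)\Bigl(\int e^{\lambda x}F(dx)-1\Bigr),
\]
and the bracket is nonnegative, so the most frequent wrong answer dominates. Finally, \emph{every} positive-drift law on finitely many candidates satisfies (c) for small enough $\rho$.

\medskip\noindent\textbf{Proof Sketch.}
The lead grows like $m\Delta$ and meets the threshold at $m=n$. If $\lambda_k$ maximizes $g_k$, then $\exp(\lambda_k(S_k-S_1)+m\Gamma)$ is a supermartingale. For $\rho=1$, returning $a_k$ at the threshold forces its logarithm to reach $\lambda_kh/m+m\Gamma\ge2\sqrt{\lambda_kh\Gamma}$. This is at least $2\Gamma n$ provided that $\lambda_k\Delta\ge\Gamma$. For the competitor of smallest drift, that inequality is Jensen's. Lemma~\ref{lem:range} proves it for all competitors when $A\le4$. Appendix~\ref{app:main} has the details.

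\begin{remark}[The CGES form of the threshold]
For finite $K$, one may instead stop when $\max_iX_i\ge\gamma_m$, with $\gamma_m=1/(1+\exp(-hm^{-1/\rho}))$. The log-odds of the top score lie between $S_{(1)}-S_{(2)}-\log(K-1)$ and $S_{(1)}-S_{(2)}$. The same proof therefore gives \eqref{eq:main}, and gives (i) with $n$ replaced by $n+\log(K-1)/\Delta$.
\end{remark}

\subsection{Theoretical Analysis: Optimality}

\begin{theorem}[Limits of early stopping]\label{thm:opt}
Let $\varepsilon>0$ and $w>0$. All laws below have positive drift and $0<\Gamma<\infty$.
\begin{enumerate}
\item[(i)] For every finite $K\ge2$, there are two laws with constant weight $w$ such that every procedure has gain at most $2+\varepsilon$ on one of them. The same holds for two laws of the ideal calibrated model.
\item[(ii)] Let $K=2$, and consider the threshold $h\,m^{-\alpha}$ with $\alpha\ge0$ and no budget. If $\alpha\ne1$, its gain is below $2$ on some law with weights in $[w,4w]$. For $\alpha=0$, which is CGES, the gain is at most $5/4+\varepsilon$ on some such law, and at most $1+\varepsilon$ on some law with positive weights.
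\item[(iii)] There are a finite $K$ and $K$ laws with positive bounded weights such that every procedure has gain at most $1+\varepsilon$ on one of them.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof Sketch.}
A small error under $P$ requires many calls under any law $Q$ with another correct answer. Multiplying these inequalities around a cycle of laws cancels the call counts. A swap of two labels gives (i). For (iii), we construct a long cycle in which all but two steps are nearly the cheapest way to unseat the current leader. Part (ii) follows by considering an unbroken run of wrong answers. Appendix~\ref{app:opt} has the details.

\medskip
Theorem~\ref{thm:main} and part (i) determine the best guarantee exactly.

\begin{corollary}[The optimal factor]
Fix a finite $K\ge2$, $w>0$ and $1\le A\le4$. Let $\mathcal P$ consist of the positive-drift laws with weights in $[w,Aw]$ and $0<\Gamma<\infty$. Then
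\[
\sup_{\text{procedures}}\ \inf_{P\in\mathcal P}\gain(P)=2,
\]
and the threshold $h/m$ attains the supremum. For $K=2$, this also holds with no restriction on the range of the weights.
\end{corollary}

\subsection{Comparison with Anytime-Valid Certificates}\label{sec:cert}

Fix a weight range $[w,Aw]$. A \emph{level-$\delta$ certificate} for $a_1$ is a stopping time $\sigma$ such that $\PP_Q(\sigma<\infty)\le\delta$ whenever $Q$ has weights in this range and $\E_QY_k\le0$ for some $k$. Weighted CITE is an example, after rescaling the weights.

\begin{proposition}[Cost of certification]\label{prop:cert}
For every positive-drift law $P$ with weights in $[w,Aw]$, every level-$\delta$ certificate satisfies
\[
\E_P\sigma\ \ge\ \frac{3\log(1/\delta)}{4(1-e^{-\Gamma})}\ \ge\ \frac{3\log(1/\delta)}{4\Gamma}.
\]
\end{proposition}

\noindent\textbf{Proof Sketch.}
We construct a law $Q$ with $\E_QY_k=0$ and $\KL(P\|Q)\le\frac43(1-e^{-\Gamma_k})$, and change measure. See Appendix~\ref{app:cert}.

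\medskip
For $A\le4$ and $\Gamma<\infty$, Algorithm~\ref{alg} with a suitable $h$ has error at most $\delta$ using at most $(1+o(1))\log(1/\delta)/(2\Gamma)$ expected calls. Certifying that level costs asymptotically at least $3/2$ times as much on every such law, and the ratio is unbounded as $\Gamma$ grows. Thus \eqref{eq:main} cannot be deduced from the level of a certificate. This compares guarantees: the actual error of a certifying procedure may be below its level.

\section{Conclusions}

The drift condition behind CGES supports a quantitative theory of stopping. Replacing the constant threshold by $h/m$ asymptotically halves the calls of the fixed-budget vote, for all laws with weights within a factor four and all laws with a dominant wrong answer. No procedure guarantees more. Two questions remain open: the optimal factor for weight ranges $A>4$, and the smallest $K$ at which the factor two fails for unrestricted weights. Uniformly in $K$, our results show that the optimal factor is at least $1+2/\sqrt A$ for $A>4$ and tends to one as $A\to\infty$.

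\section*{Limitations}

The optimality is in the worst case over a class. On a particular law, the constant threshold can be better. The gain is a small-error limit, and we report no experiments at small budgets. The error bound depends on the unknown $\Delta$ and $\Gamma$, and it is vacuous if heavy tails make $\Gamma=0$. The weight function must stay fixed during a run, so we do not cover recomputing $\ell$ as the observed support grows. As in the original theorem, correctness rests on i.i.d.\ sampling and positive drift.

\appendix

\section{Full Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\omega_j=\E[W;R=j]$, so that $\mu_k=\omega_1-\omega_k$. For $m<B$, the threshold is
\begin{equation}\label{eq:b}
b_m=hm^{-1/\rho}=n\Delta\,(m/n)^{-1/\rho}.
\end{equation}
If $B$ is finite, set $b_B=0$. Returning $a_k\ne a_1$ at time $m$ implies $S_k(m)-S_1(m)\ge b_m$. For a set $H$ of wrong answers, define $S_H$, $Y_H$ and $g_H$ by merging $H$ into one answer.

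\begin{lemma}[Crossing the falling threshold]\label{lem:cross}
Suppose that $\lambda,J\in[0,\infty)$ satisfy $g_H(\lambda)\ge J$ and $\lambda\Delta\ge\rho J$. Then
\[
\PP\bigl(S_H(m)-S_1(m)\ge b_m\text{ for some }m\le B\bigr)\le\exp\bigl(-J\min\{(1+\rho)n,B\}\bigr).
\]
\end{lemma}

\begin{proof}
The process $M_m=\exp(\lambda(S_H(m)-S_1(m))+mJ)$ is a nonnegative supermartingale with $M_0=1$. At a crossing with $m<B$, put $x=m/n$. By \eqref{eq:b},
\[
\log M_m\ge Jn\,(x+\rho x^{-1/\rho})\ge Jn(1+\rho),
\]
because the bracket is minimized at $x=1$. At a crossing with $m=B$, we have $\log M_m\ge JB$. Now apply Ville's inequality, $\PP(\sup_mM_m\ge c)\le1/c$.
\end{proof}

The next lemma compares the optimal tilt of an arbitrary competitor with the drift of the closest one.

\begin{lemma}[Weights of bounded range]\label{lem:range}
Assume (a). For each $k\ne1$ with $\omega_k>0$, the function $g_k$ has a maximizer $\lambda_k\in(0,\infty)$, and $\lambda_k\Delta\ge\rho\Gamma$.
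\end{lemma}

\begin{proof}
Rescaling $W$ changes neither $\lambda_k\Delta$ nor $\Gamma$, so assume $W\in[1,A]$. The $\omega_j$ are nonnegative and summable. We may therefore label the wrong answers so that $\omega_2=\max_{j\ne1}\omega_j>0$, and then $\Delta=\omega_1-\omega_2$.

\paragraph{Step 1 (an integral bound).}
Define
\[
u(\lambda)=\E[We^{-\lambda W};R=1],\qquad u_k(\lambda)=\E[We^{\lambda W};R=k],\qquad s_k=\log(u/u_k).
\]
Then $s_k(0)=\log(\omega_1/\omega_k)>0$, and
\begin{equation}\label{eq:slope}
-s_k'(\lambda)=\frac{\E[W^2e^{-\lambda W};R=1]}{u(\lambda)}+\frac{\E[W^2e^{\lambda W};R=k]}{u_k(\lambda)}\in[2,2A].
\end{equation}
So $s_k$ has a unique zero $\lambda_k>0$. It maximizes $g_k$, since
\[
g_k'(\lambda)=\frac{u(\lambda)}{\E e^{-\lambda Y_k}}\bigl(1-e^{-s_k(\lambda)}\bigr).
\]
An increasing and a decreasing function of one random variable have nonpositive covariance. Hence $u(\lambda)=\E[Y_k^+e^{-\lambda Y_k}]\le\omega_1\E e^{-\lambda Y_k}$, and
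\begin{equation}\label{eq:int}
\Gamma\le\Gamma_k\le\omega_1\int_0^{\lambda_k}\bigl(1-e^{-s_k(\lambda)}\bigr)\,d\lambda .
\end{equation}

\paragraph{Step 2 (two consequences).}
For $x>0$, let
\[
\beta(x)=\frac{x}{1-e^{-x}},\qquad G(x)=\int_0^1(1-e^{-xt})\,dt=1-\frac1{\beta(x)} .
\]
The function $G$ is increasing and concave, with $G(0)=0$. By \eqref{eq:slope}, $s_k(\lambda)\le2A(\lambda_k-\lambda)$ on $[0,\lambda_k]$. Thus \eqref{eq:int} gives
\begin{equation}\label{eq:first}
\Gamma\le\omega_1\lambda_k\,G(2A\lambda_k).
\end{equation}
Next put $s=s_2(0)$, so that $\Delta=\omega_1(1-e^{-s})$. Apply \eqref{eq:int} to the answer $2$ and substitute $x=s_2(\lambda)$. Since $|s_2'|\ge2$,
\begin{equation}\label{eq:second}
\Gamma\le\frac{\omega_1}2\int_0^s(1-e^{-x})\,dx=\frac\Delta2\bigl(\beta(s)-1\bigr).
\end{equation}

\paragraph{Step 3 (an elementary inequality).}
Let $z=4(\beta(s)-1)$. We claim that
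\begin{equation}\label{eq:elem}
G(z)\le1-e^{-s}.
\end{equation}
Comparing Taylor coefficients shows that $y\cosh y\le(1+y^2/3)\sinh y$ for $y\ge0$. Therefore
\[
\beta(x)=\frac x2+\frac x2\coth\frac x2\le1+\frac x2+\frac{x^2}{12}.
\]
Applying this twice gives $z\le2s+s^2/3$, and then
\[
\beta(z)\le1+s+\frac{s^2}2+\frac{s^3}9+\frac{s^4}{108}\le e^s .
\]
This is equivalent to \eqref{eq:elem}.

\paragraph{Step 4 (conclusion).}
Suppose that $\lambda_k\Delta<\rho\Gamma$. By \eqref{eq:second} and $A\rho^2\le4$,
\[
2A\lambda_k<A\rho\,(\beta(s)-1)\le z/\rho .
\]
Concavity and $\rho\le1$ give $\rho\,G(z/\rho)\le G(z)$. So \eqref{eq:first} and \eqref{eq:elem} yield
\[
\rho\Gamma\le\omega_1\lambda_k\,\rho\,G(z/\rho)\le\omega_1\lambda_k(1-e^{-s})=\lambda_k\Delta,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L_m=S_1(m)-\max_{k\ne1}S_k(m)$ and $Z(m)=(S_j(m)-m\omega_j)_j$.

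\paragraph{Step 1 (number of calls).}
Write $\|z\|_*=\sup_{k\ne1}|z_1-z_k|$. This is at most $\sqrt2\|z\|_2$ and at most $\|z\|_1$. We have $L_m\ge m\Delta-\|Z(m)\|_*$.

Fix an integer $r\ge1$ and let $T=\min\{\tau,r\}$. If $T-1\ge n$, the rule did not stop at $T-1$, so $L_{T-1}<b_{T-1}\le n\Delta$. In all cases, therefore,
\[
T\le n+1+\Delta^{-1}\max_{m\le T}\|Z(m)\|_* .
\]
Split $Z=Z'+Z''$ according to $W=W\ind\{|W|\le c\}+W\ind\{|W|>c\}$, with each part centered. Put $V_c=\E[W^2;|W|\le c]$ and $\epsilon_c=\E[|W|;|W|>c]$. The process $Z'$ is an $\ell^2$-valued martingale whose i.i.d.\ increments have second moment at most $V_c$. Doob's $L^2$ inequality and Wald's identities give
\[
\E\max_{m\le T}\|Z'(m)\|_2\le2\sqrt{V_c\,\E T},\qquad \E\max_{m\le T}\|Z''(m)\|_1\le2\epsilon_c\,\E T .
\]
It follows that
\[
(1-2\epsilon_c/\Delta)\,\E T\le n+1+\Delta^{-1}\sqrt{8V_c\,\E T}.
\]
Take $c$ large enough that $2\epsilon_c<\Delta$. Letting $r\to\infty$, then $h\to\infty$, then $c\to\infty$ gives $\limsup\E\tau/n\le1$.

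If $\E W^2<\infty$, take $c=\infty$. Then $\E T\le n+1+v\sqrt{\E T}$, so $\sqrt{\E T}\le\sqrt{n+1}+v$. Substituting this back and letting $r\to\infty$ gives the finite-sample bound.

\paragraph{Step 2 (consistency).}
Apply the strong law to each answer in a finite set $F$, and to $|W|\ind\{R\notin F\}$. Letting $F$ increase shows that $\|Z(m)\|_1/m\to0$ almost surely. Hence $L_m/m\to\Delta$. So the rule always stops, and $L_m>0$ from some finite random time on. For $B=\infty$ and large $h$, it does not stop before that time. This completes (i).

\paragraph{Step 3 (cases (b) and (c)).}
Take $N=K-1$. There is nothing to prove if $\Gamma=0$, so fix $0<J<\Gamma$. Jensen's inequality gives $g_k(\lambda)\le\lambda\mu_k$.

Under (b), choose $\lambda$ with $g_{k_0}(\lambda)\ge J$. Then $\lambda\mu_k\ge g_k(\lambda)\ge J$ for every $k\ne1$, so $\lambda\Delta\ge J\ge\rho J$. Under (c), choose for each $k$ a $\lambda$ with $g_k(\lambda)\ge J$. Then $\lambda\Delta\ge\rho\lambda\mu_k\ge\rho J$. In both cases, apply Lemma~\ref{lem:cross} to each singleton, sum, and let $J\uparrow\Gamma$.

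\paragraph{Step 4 (case (a)).}
If no wrong answer has positive probability, the error is zero. Otherwise, label the answer $2$ as in Lemma~\ref{lem:range}, and define
\[
\psi(H)=\E[e^{\lambda_2W}-1;R\in H].
\]
This is a finite measure on the wrong answers, and $\psi(\{2\})>0$. Call $H$ \emph{light} if $\psi(H)\le\psi(\{2\})$. Since
\[
e^{-g_H(\lambda_2)}=\E e^{-\lambda_2W\ind\{R=1\}}+\psi(H),
\]
a light set satisfies $g_H(\lambda_2)\ge\Gamma_2\ge\Gamma$.

The complement of a large enough finite set is light. So the wrong answers have a finite partition into light sets and singletons, and in particular $\Gamma>0$. Take such a partition with the fewest parts, say $N$. No two parts have a light union, so at most one has measure at most $\psi(\{2\})/2$. Thus
\[
N\le\min\Bigl\{K-1,\ 1+\frac{2\sum_{k\ne1}\psi(\{k\})}{\psi(\{2\})}\Bigr\}.
\]
By Lemma~\ref{lem:range}, Lemma~\ref{lem:cross} applies with $J=\Gamma$ to every part: use $\lambda_2$ for a light part and $\lambda_k$ for any other part $\{k\}$. The weights are positive, so $S_H\ge S_k$ for $k\in H$. Returning an answer in $H$ therefore forces the crossing event for $H$. Summing over the parts proves \eqref{eq:main}.

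The statement about the gain follows from \eqref{eq:main} and (i).
\end{proof}

\section{Full Proof of Theorem~\ref{thm:opt}}\label{app:opt}

We recall Wald's change-of-measure inequality. Suppose $\KL(Q\|P)<\infty$ and $\E_Q\tau<\infty$, and let $E\subseteq\{\tau<\infty\}$ be determined at time $\tau$. Then
\begin{equation}\label{eq:wald}
\E_Q\tau\cdot\KL(Q\|P)\ge\mathrm{kl}\bigl(\PP_Q(E),\PP_P(E)\bigr),
\end{equation}
where $\mathrm{kl}$ is the Bernoulli divergence. Indeed, the left side is $\E_Q\Lambda$, where $\Lambda$ is the stopped log-likelihood ratio. Jensen's inequality gives $\PP_P(F)\ge\PP_Q(F)\exp(-\E_Q[\Lambda\mid F])$ for $F=E$ and for $F=\{\tau<\infty\}\setminus E$, and \eqref{eq:wald} follows.

\begin{lemma}[Cycles of laws]\label{lem:cycle}
Let $P_1,\dots,P_r$ be positive-drift laws with a common finite support and $0<\Gamma(P_i)<\infty$. Put $P_{r+1}=P_1$, and suppose that consecutive laws have different correct answers. Then every procedure satisfies
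\[
\min_i\gain(P_i)\le\Bigl(\prod_{i=1}^r\frac{\KL(P_{i+1}\|P_i)}{\Gamma(P_i)}\Bigr)^{1/r}.
\]
\end{lemma}

\begin{proof}
We may assume that all gains are positive, so that all errors tend to zero. Apply \eqref{eq:wald} with $Q=P_{i+1}$, $P=P_i$, and $E$ the event of returning the correct answer of $Q$. Since $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$,
\[
\log\frac1{\err_h(P_i)}\le(1+o(1))\,\KL(P_{i+1}\|P_i)\,\E_{P_{i+1}}\tau_h .
\]
Divide by $\Gamma(P_i)\E_{P_i}\tau_h$ and multiply over $i$. The expectations on the right cancel.
\end{proof}

Since $\ell$ maps $(0,1)$ bijectively onto $\mathbb R$, we may specify laws through $(R,W)$.

\begin{proof}[Proof of part (i)]
Let the weight be a positive constant. Under $P_i$, for $i=1,2$, give $a_i$ probability $p=1-(K-1)q$ and every other answer probability $q$. Whatever the constant weight,
\[
\KL(P_1\|P_2)=\KL(P_2\|P_1)=(p-q)\log\frac pq,\qquad \Gamma(P_i)=-\log\bigl(2\sqrt{pq}+(K-2)q\bigr).
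\]
The ratio tends to $2$ as $q\to0$. Apply Lemma~\ref{lem:cycle}. The choice $C\equiv p$ puts both laws in the ideal model.
\end{proof}

\begin{proof}[Proof of part (ii)]
Put $\theta=1/(1+\alpha)$. For $u,y>0$, let $(R,W)$ equal $(1,u)$ with probability $1-q$ and $(2,yu)$ with probability $q$. For small $q$, the drift $\Delta=u(1-q-qy)$ is positive.

An initial run of $\lceil(h/(yu))^\theta\rceil$ wrong answers produces a wrong output. Hence
\[
\log(1/\err_h)\le\lceil(h/(yu))^\theta\rceil\log(1/q).
\]
By the strong law, $\liminf\tau_h/(h/\Delta)^\theta\ge1$ almost surely. By Fatou's lemma, the same holds for $\E\tau_h$. Choosing $e^{-\lambda u}=q^{1/(1+y)}$ shows that $\Gamma\ge\log(1/q)/(1+y)-\log2$. Together these give
\[
\limsup_{q\to0}\gain(P)\le(1+y)\,y^{-\theta}.
\]
At $y=1$, the right side equals $2$ and has derivative $1-2\theta$. If $\alpha\ne1$, it is therefore below $2$ for some $y\in[1/4,4]$, and $u$ can be chosen with $u,yu\in[w,4w]$. For $\alpha=0$ it equals $1+1/y$. Take $y=4$ for the first claim about CGES, and large $y$ for the second.
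\end{proof}

\begin{proof}[Proof of part (iii)]
Index the candidates by $0,1,\dots,r$, so that $K=r+1$. Fix $M\ge16$ and put
\[
l_j=M^{-j},\qquad \eta=e^{-2M^r},\qquad \eta'=M^{-r},\qquad \epsilon_M=e^{-\sqrt M}+e^{1/\sqrt M}-1<1 .
\]

\paragraph{Step 1 (the laws).}
Take $x\in(0,\infty)^{r+1}$ and a small $q>0$. The law $P^x$ gives mass $qx_j$ to $(j,l_j/q)$ for $0\le j\le r$. It divides the remaining mass equally among the points $(j,3r)$, $1\le j\le r$.

Set $c_0=0$ and $c_j=3$ for $j\ge1$. Let $Y_{ij}=W(\ind\{R=i\}-\ind\{R=j\})$ and $d(y,x)=y\log(y/x)-y+x$. For fixed $t$, direct expansion as $q\to0$ gives
\begin{align*}
q^{-1}\KL(P^y\|P^x)&\to\sum_jd(y_j,x_j),\\
-q^{-1}\log\E_{P^x}e^{-qtY_{ij}}&\to\Phi_{ij}(t):=t(c_i-c_j)+x_i(1-e^{-tl_i})-x_j(e^{tl_j}-1).
\end{align*}
For $1\le i\le r$, define $P_i$ by $x_0=1$, $x_j=\eta$ for $1\le j<i$, and $x_j=1$ for $j\ge i$. Define $P_0$ by $x_0=10$ and $x_j=\eta'$ for $j\ge1$.

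\paragraph{Step 2 (their exponents).}
Consider $P_i$ with $i\ge1$. For a competitor $j\ge1$, take $t=M^{i+1/2}$. If $j>i$, then $x_j(e^{tl_j}-1)\le e^{1/\sqrt M}-1$. If $j<i$, this term is at most $\eta e^{M^r}\le e^{-M}\le e^{1/\sqrt M}-1$. Either way, $\Phi_{ij}(t)\ge1-\epsilon_M$. For the competitor $0$, we have $\Phi_{i0}(1)\ge4-e>1$.

Under $P_0$, every $j\ge1$ satisfies $\Phi_{0j}(1)\ge-3+10(1-e^{-1})-(e-1)>1$.

By Jensen's inequality, a positive value of $\Phi_{ij}$ forces $\E Y_{ij}>0$ for small $q$. So each $P_i$ is a positive-drift law with correct answer $i$, and
\[
\liminf_{q\to0}\Gamma(P_i)/q\ge1-\epsilon_M .
\]
Also $\Gamma(P_i)<\infty$, since every answer has positive probability.

\paragraph{Step 3 (their divergences).}
Traverse the cycle $P_1,\dots,P_r,P_0$. For $1\le i<r$, the limit of $\KL(P_{i+1}\|P_i)/q$ is $d(\eta,1)\le1$. Since $d(\eta',\eta)\le\eta'\log(1/\eta)=2$ and $d(1,\eta')\le r\log M$, the other two steps satisfy
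\begin{align*}
\KL(P_0\|P_r)/q&\to d(10,1)+(r-1)\,d(\eta',\eta)+d(\eta',1)\le15+2r,\\
\KL(P_1\|P_0)/q&\to d(1,10)+r\,d(1,\eta')\le9+r^2\log M .
\end{align*}
As $q\to0$, the bound of Lemma~\ref{lem:cycle} therefore has upper limit at most
\[
\frac{\bigl[(15+2r)(9+r^2\log M)\bigr]^{1/(r+1)}}{1-\epsilon_M}.
\]
Choose $M$ large, then $r$ large, then $q$ small, so that the bound is below $1+\varepsilon$.
\end{proof}

\section{Full Proof of Proposition~\ref{prop:cert}}\label{app:cert}

\begin{proof}
Assume $\E_P\sigma<\infty$, and rescale so that $Aw=1$. Fix $k\ne1$ and write $Y=Y_k\in[-1,1]$.

\paragraph{Step 1 (a nearby law without drift).}
We use the construction of \citet{honda}. Let $t$ maximize the concave function $\E\log(1+tY)$ on $[0,1]$. Since $\E Y>0$, we have $t>0$. The number $D=\E[Y/(1+tY)]$ is zero if $t<1$, and nonnegative if $t=1$ by monotone convergence.

Let $Q$ be the sum of the measure $(1+tY)^{-1}dP$ and an atom of mass $tD$ at $(R,W)=(k,1)$. Its total mass is one, its weights lie in $[w,1]$, and $\E_QY=(1-t)D=0$. Moreover, $\KL(P\|Q)\le\E\log(1+tY)$.

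\paragraph{Step 2 (comparison with $\Gamma_k$).}
On $(-1,1]$, let $f(y)=\frac43(1-e^{-3y/4})-\log(1+y)$. Its derivative has the sign of $\log(1+y)-3y/4$. So $f$ decreases on $(-1,0)$, and first increases and then decreases on $(0,1)$. Since $f(0)=0$ and $f(1)>0.01$, we have $f\ge0$. Hence
\[
\KL(P\|Q)\le\tfrac43\bigl(1-e^{-g_k(3t/4)}\bigr)\le\tfrac43\bigl(1-e^{-\Gamma_k}\bigr).
\]

\paragraph{Step 3 (change of measure).}
The event $\{\sigma<\infty\}$ has probability one under $P$ and at most $\delta$ under $Q$. By \eqref{eq:wald} with the two laws exchanged, $\E_P\sigma\cdot\KL(P\|Q)\ge\log(1/\delta)$. Combine this with Step~2, let $\Gamma_k$ approach $\Gamma$, and use $1-e^{-\Gamma}\le\Gamma$.
\end{proof}

\end{document}
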